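# On the Computational Price of Consistency in Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural processes predict well, but their predictions are not the conditionals of any one stochastic process. We ask whether a better architecture could remove this defect at no cost in accuracy, and determine how much of it can be removed. Inconsistency is measured by the squared log-ratio between the two orders of predicting a pair of points. For finite label sets and up to $N$ observations, any neural process can be repaired, with polynomial overhead and an arbitrarily small increase in log loss, so that this gap is $O(1/\log^2 N)$ for arbitrary labels at random inputs and $O(1/N)$ on the observed data. Both rates are tight, and the worst-case gap cannot be made to vanish at all. For each faster rate there is a process on which a conditional neural process has vanishing loss, while every efficient model attaining that rate is asymptotically no better than a coin flip. These lower bounds assume exponentially secure pseudorandom functions, and are unconditional for black-box repairs. We also show that exact consistency has a price if and only if one-way functions exist.

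## 1 Introduction

Neural processes (NPs; Garnelo et al., 2018a;b) learn a map from a context set to a predictive distribution. They are meant to imitate posterior inference in a stochastic process at the cost of a forward pass.

The imitation is imperfect. A posterior gives a pair of observations the same probability whichever is revealed first, and an NP generally does not. Young (2026) gave a quantitative bound for conditional neural processes (CNPs). With a bounded encoder and a Lipschitz decoder, adding a point to a context of size $n$ changes predictions by $O(1/n^2)$ in KL divergence.

That bound concerns one architecture and does not involve accuracy. A model that ignores its context is perfectly consistent, and so is the exact posterior, which may be infeasible to compute. The question for model design is how consistent a predictor can be if it must also be accurate and efficient. Is inconsistency a flaw of current architectures, or do good predictions sometimes require it?

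We answer this question for all architectures at once. The table lists the gaps that can be attained on every data process, by a model of polynomial size, with essentially the loss of any given NP of polynomial size.

| Where the gap is measured | Always attainable | Not always attainable |
|---|---|---|
| Worst context and pair of points | $O(1)$ | $o(1)$ |
| Random inputs, arbitrary labels | $O(1/\log^2N)$ | $o(1/\log^2N)$ |
| Points drawn from the data | $O(1/N)$ | $o(1/N)$ |

A single black-box repair attains all three rates in the middle column (Theorem 1). The rates in the last column can cost all predictive power, raising the loss from $o(1)$ to $\log2-o(1)$ per binary label (Theorems 2 and 3). This holds for all efficient models if exponentially secure pseudorandom functions exist, and for all black-box repairs with no assumption (Corollary 1). For general models some assumption is needed: exact consistency has a price precisely when one-way functions exist (Theorem 4).

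## 2 Related Work

The lack of conditioning consistency is a recurring concern in the design of NPs (Bruinsma et al., 2023; Xu et al., 2023; Hamad & Rosenbaum, 2025). Young (2026) bounds it for Lipschitz CNPs, and asks how it relates to performance, whether it can be trained away, and what happens for latent and attentive models. Mortimer et al. (2026) compare an NP with its average over all orderings of the data. Klötergens et al. (2026) measure order dependence in tabular foundation models. The log-ratio we use appears as the "local order curl" of diffusion language models in Kim (2026). To our knowledge, the smallest gap compatible with accuracy and efficiency was not known.

One-way functions are known to make efficient prediction depend on order. This goes back to work on symmetry of information (Longpré & Mocas, 1993), and Hirahara et al. (2023) prove an equivalence for time-bounded Kolmogorov complexity. Closest to our setting, Finzi et al. (2026) use one-way permutations to separate the two factorizations of a pair of strings. These results compare two orders of whole strings. Ours concern exchangeable data, a swap of two points, and the sharp rate at which its effect can decay. Hiding the key of a pseudorandom function in rare examples is an idea we take from Decatur et al. (1999).

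Our upper bound is a stability result. Its $O(1/N)$ part adapts the bagging argument of Soloff et al. (2024), and its loss analysis uses leave-one-out stability (Bousquet & Elisseeff, 2002). Stability under an arbitrary new label is studied in private prediction (Dwork & Feldman, 2018; Dagan & Feldman, 2020), where the standard black-box method runs the learner on a small fraction of the data. Trade-offs between data and the number of calls are known for real-valued black boxes (Linder et al., 2025; Steinke & Steinke, 2025). Our repair uses almost all the data, and obtains stability from the logarithm of a kernel matrix.

## 3 Setup

Let $\mathcal X=\{0,1\}^b$, let $\mathcal Y$ be finite, and let $\mu$ be an input distribution that a circuit of size $\mathrm{poly}(b)$ can sample. Fix a horizon $N\ge4$. A context is a multiset of fewer than $N$ points $z=(x,y)$, and $C+z$ is the context with $z$ added. Logarithms are natural.

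**Definition 1** (Data Process). *A task is a Markov kernel from $\mathcal X$ to $\mathcal Y$. A data process draws a task from a prior. It then draws $Z_i=(X_i,Y_i)$, $1\le i\le N$, independently, with $X_i\sim\mu$ and $Y_i$ drawn from the task at $X_i$. We write $C_n=\{Z_1,\dots,Z_n\}$.*

**Definition 2** (Neural Process). *An NP is any family of strictly positive predictive distributions $q(y\mid x;C)$, also written $q(z\mid C)$. Its loss on a data process is*
$$L(q)=\frac1N\sum_{n=0}^{N-1}L_n(q),\qquad L_n(q)=-\mathbb E\log q(Z_{n+1}\mid C_n).$$
*It has size $S$ on that process if a randomized Boolean circuit with at most $S$ gates, given $x$ and the sorted context, outputs a label whose law $q^\circ$ satisfies*
$$\mathbb E\,\mathrm{TV}\big(q^\circ(\cdot\mid X_{n+1};C_n),\,q(\cdot\mid X_{n+1};C_n)\big)\le 1/N\qquad\text{for all }n<N.$$

Only approximate sampling on typical data is required. The definition therefore covers attentive, latent and flow-based models, as well as exact posteriors that happen to be tractable on the data. A CNP is an NP that sees $C$ only through a mean $|C|^{-1}\sum_{z\in C}h(z)\in\mathbb R^d$.

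Asymptotic statements concern sequences indexed by $N$, with $\mathcal Y$ fixed and $b\le\mathrm{poly}(N)$. A data process is *samplable* if a circuit of polynomial size draws $Z_1,\dots,Z_N$ to within $N^{-2}$ in total variation.

## 4 Consistency Conditions

An NP gives joint predictions through the autoregressive product $\prod_iq(z_i\mid C+z_1+\dots+z_{i-1})$.

**Definition 3** (Kolmogorov Consistency). *An NP is consistent if these products do not depend on the order of the $z_i$.*

Such products satisfy marginalization consistency, since a point can be moved last and summed out. They satisfy conditioning consistency, since a point can be moved first and divided out. For $|C|\le N-2$, put
$$\omega(C;z,z')=\log\frac{q(z\mid C)\,q(z'\mid C+z)}{q(z'\mid C)\,q(z\mid C+z')}.$$
Adjacent transpositions generate all permutations, so an NP is consistent exactly when $\omega\equiv0$. This is the classical two-step criterion for exchangeability (Fortini et al., 2000).

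**Remark 1.** *The criterion also applies to models that predict a set of targets jointly. If such a model is conditioning consistent, the numerator and denominator above both equal its joint prediction for the pair.*

## 5 The Order Consistency Gap

The size of $\omega$ depends on where it is evaluated. Let $\pi$ be the product of $\mu$ and the uniform distribution on $\mathcal Y$.

**Definition 4** (Order Consistency Gaps). *The uniform gap is $\Gamma^{\rm unif}=\max_{C,z,z'}\omega(C;z,z')^2$. The counterfactual gap is*
$$\Gamma^{\rm cf}(C)=\mathbb E_{z,z'\sim\pi}\,\omega(C;z,z')^2,\qquad \Gamma^{\rm cf}=\frac1N\sum_{n=0}^{N-2}\mathbb E\,\Gamma^{\rm cf}(C_n).$$
*The observed gap is*
$$\Gamma^{\rm obs}_n=\mathbb E\,\omega(C_n;Z_{n+1},Z_{n+2})^2,\qquad \Gamma^{\rm obs}=\frac1{N^2}\sum_{n=0}^{N-2}(n+1)\Gamma_n^{\rm obs}.$$

Replacing the average over labels in $\Gamma^{\rm cf}$ by a maximum changes it by a factor of at most $|\mathcal Y|^2$.

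**Remark 2** (Relation to KL Divergence). *Fix $C,x,x'$, and let $D$ be the KL divergence between the laws of $(y,y')$ under the two orders. Hoeffding's lemma gives $D\le\frac12\max_{y,y'}\omega^2$. If $q\ge\gamma$, Pinsker's inequality gives $D\ge2\gamma^4\max_{y,y'}\omega^2$. For models with a fixed probability floor, $\Gamma^{\rm cf}$ is therefore equivalent to the mean of $D$.*

**Remark 3** (Relation to the Conditioning Gap). *Young (2026) studies $\Delta=D_{\rm KL}(q(\cdot\mid x';C+z)\,\|\,q(\cdot\mid x';C))$. If $q\ge\gamma$, Pinsker's inequality gives $\Gamma^{\rm cf}(C)\le2\gamma^{-2}\,\mathbb E_{z\sim\pi,x'\sim\mu}\Delta$. There is no reverse bound, since an exact posterior has $\omega=0$ and usually $\Delta>0$.*

## 6 Results

We first show how to repair an arbitrary NP. Averaging over subsamples reduces the influence of a typical point of the context. It does not protect against a new label unlike those already seen. To handle such labels, we run the NP on contexts that contain imagined observations, and let held-out data decide which of the resulting predictions to use.

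The predictions serve as features of a kernel. An added point changes this kernel multiplicatively, and the following lemma shows that its logarithm then changes by a bounded amount.

**Lemma 1** (Stability of the Logarithm). *Let $0<\rho\le1$. Let $K$ be a positive semidefinite matrix, and let $K'$ be a random one with $K'\succeq\rho K$ and $\mathbb EK'\preceq K/\rho$. Then for every $R>0$ and every fixed vector $v$,*
$$\mathbb E\,\big\|\big(\log(I+RK')-\log(I+RK)\big)v\big\|^2\le\frac{4}{\rho}\|v\|^2 .$$

*Proof.* Put $P=I+RK$ and $P'=I+RK'$, so that $P'\succeq\rho P$ and $\mathbb EP'\preceq P/\rho$. The integral formula for the logarithm and the resolvent identity give
$$T:=\log P'-\log P=\int_0^\infty(P'+t)^{-1}(P'-P)(P+t)^{-1}\,dt.\tag{1}$$
For a unit vector $u$, let $a_t=(P+t)^{-1}v$ and $b_t=(P'+t)^{-1}u$. Write $|a|_P^2=a^\top Pa$. Then
$$|u^\top Tv|\le\int_0^\infty\big(|b_t|_{P'}|a_t|_{P'}+|b_t|_P|a_t|_P\big)\,dt.$$
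Since $\int_0^\infty s(s+t)^{-2}dt=1$ for all $s>0$, we have $\int|a_t|_P^2\,dt=\|v\|^2$ and $\int|b_t|_{P'}^2\,dt=1$. The latter implies $\int|b_t|_P^2\,dt\le1/\rho$. Applying Cauchy–Schwarz and maximizing over $u$,
$$\|Tv\|\le\Big(\int_0^\infty|a_t|_{P'}^2\,dt\Big)^{1/2}+\rho^{-1/2}\|v\|.$$
The vectors $a_t$ are not random, so the remaining integral has expectation at most $\|v\|^2/\rho$. Squaring and taking expectations gives the claim. □

The next lemma transfers stability from a kernel to the regularized fit.

**Lemma 2** (Stability of the Fit). *Suppose $F=-\eta A\nabla E(F)$ and $F'=-\eta A'\nabla E'(F')$, where $\eta>0$, $0\preceq A'\preceq I$, and $E'$ is convex with a $1$-Lipschitz gradient. Then*
$$\|F-F'\|\le\eta(1+\eta)\,\|A'\nabla E'(F)-A\nabla E(F)\|.$$

*Proof.* Let $e=\eta(A'\nabla E'(F)-A\nabla E(F))$ and $g=\nabla E'(F)-\nabla E'(F')$. Then $F-F'=e-\eta A'g$. Co-coercivity of the gradient gives
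$$\|g\|^2\le\langle g,F-F'\rangle\le\langle g,e\rangle.$$
Hence $\|g\|\le\|e\|$ and $\|F-F'\|\le(1+\eta)\|e\|$. □

We now define the repair. Let $\rho\le1/8$ be a power of $1/2$, and set
$$q_0=(1-\rho)q^\circ+\frac{\rho}{|\mathcal Y|},\qquad B=\sqrt{|\mathcal Y|}\,\log\frac{|\mathcal Y|}{\rho},\qquad\eta=\frac{B^2}{\rho^3},\qquad R=\sqrt N.$$
Let $\psi(u,y)=-\log\mathrm{softmax}(u)_y$. As a function of $u$, this is convex and $\sqrt2$-Lipschitz, and its gradient is $1$-Lipschitz.

**Definition 5** (Repaired Neural Process). *Given a context $C$ and a target $x$:*

1. *Give each point of $C$ an independent fate. It is discarded with probability $\rho$, placed in $V$ with probability $\rho$, and placed in $U$ otherwise. Write $V=\{(x_i,y_i)\}_{i=1}^v$.*
2. *Set $x_{2N}=x$, and fill the slots $x_{v+1},\dots,x_{2N-1}$ with independent draws from $\mu$.*
3. *Let $\nu_U$ be the law of the following multiset $D$. Delete each point of $U$ independently with probability $\rho$. Then add $J$ independent points from $\pi$, where $\Pr(J=j)=(1-\rho)\rho^j$ for $j\ge0$.*
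4. *Let $f_D\in(\mathbb R^{\mathcal Y})^{2N}$ have blocks $\log q_0(\cdot\mid x_i;D)$, with $f_D=0$ if $|D|\ge N$. Put*
$$K=\frac{\mathbb E_{D\sim\nu_U}f_Df_D^\top}{2NB^2},\qquad A=\frac{\log(I+RK)}{\log(1+R)}.$$
5. *Let $E(F)=\sum_{i\le v}\psi(F_i,y_i)$. Set $F=A^{1/2}\beta$, where $\beta$ minimizes $E(A^{1/2}\beta)+\|\beta\|^2/(2\eta)$.*
6. *Let $G(x;C)$ be the mean of $F_{2N}$ over the first two steps, and output*
$$\hat q(\cdot\mid x;C)=(1-\rho)\,\mathrm{softmax}(G(x;C))+\rho/|\mathcal Y|.$$

Permuting the slots together with their labels permutes the blocks of $F$. In particular, $\hat q$ does not depend on the order of the context.

**Theorem 1** (Repair). *For every $\epsilon\in(0,1)$ there are $\rho$ and constants $c,N_0\le\mathrm{poly}(|\mathcal Y|/\epsilon)$ such that the following holds for $N\ge N_0$. On any data process on which $q$ has size $S$:*

1. *$L(\hat q)\le L(q)+\epsilon$.*
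2. *The gaps of $\hat q$ satisfy, for every context $C$ of size $n\le N-2$,*
$$\Gamma^{\rm unif}\le c,\qquad\Gamma^{\rm cf}(C)\le\frac{c}{\log^2N},\qquad\Gamma_n^{\rm obs}\le\frac c{n+1}.$$
*In particular, $\Gamma^{\rm cf}\le c/\log^2N$ and $\Gamma^{\rm obs}\le c/N$.*
3. *On every input, $\hat q$ can be evaluated to accuracy $\tau$, with probability $1-\tau$, using $\mathrm{poly}(N,b,c,1/\tau)$ operations and samples from $q^\circ$ and $\mu$. In particular, $\hat q$ has size $\mathrm{poly}(N,b,c)\,S$.*

*Proof.* We begin with three facts.

First, $K$ has trace at most $1$, and its diagonal blocks have norm at most $1/(2N)$. For $s\in[0,1]$, the ratio $\log(1+Rs)/\log(1+R)$ lies between $s$ and $\min(1,Rs)$. Hence
$$K\preceq A\preceq I,\qquad\|A_{ii}\|\le\frac1{2\sqrt N}.\tag{2}$$

Second, the optimality condition for $\beta$ and the Lipschitz bound on $\psi$ give
$$F=-\eta A\nabla E(F),\qquad\|\nabla E\|^2\le2N,\qquad\|F\|^2\le2N\eta^2.\tag{3}$$

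Third, $\log\hat q(y\mid x;C)$ is a $\sqrt2$-Lipschitz function of $G(x;C)$. Therefore
$$\omega(C;z,z')^2\le4\|G(x';C+z)-G(x';C)\|^2+4\|G(x;C+z')-G(x;C)\|^2.\tag{4}$$

*Uniform gap.* Since $\hat q\ge\rho/|\mathcal Y|$, we have $|\omega|\le2\log(|\mathcal Y|/\rho)$.

*Counterfactual gap.* Fix $C$, and draw $z\sim\pi$ and $x\sim\mu$ independently. Couple the constructions for $C$ and $C+z$ by giving the points of $C$ the same fates and using the same slots. If $z$ is placed in $V$, use its input as $x_{v+1}$ in both constructions. This is a valid coupling because that input has law $\mu$. Mark the objects for $C+z$ with primes.

If $z$ is discarded, then $F'=F$.

If $z$ is placed in $V$, then $A'=A$ and $E'$ has one extra term. Lemma 2 gives $\|F-F'\|^2\le2\eta^2(1+\eta)^2$.

If $z$ is placed in $U$, then $E'=E$. The point $z$ is deleted from $D$ with probability $\rho$, so $\nu_{U+z}\ge\rho\,\nu_U$. When it is kept, averaging over $z$ has the effect of replacing $J$ by $J+1$. Since $\Pr(J+1=j)\le\Pr(J=j)/\rho$,
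$$\mathbb E_z\,\nu_{U+z}\le\Big(\rho+\frac{1-\rho}\rho\Big)\nu_U\le\frac{\nu_U}\rho.$$
Conditionally on the fates and slots, $K$ and $K'$ thus satisfy the hypotheses of Lemma 1, and $\nabla E(F)$ does not depend on $z$. Lemmas 1 and 2, with (3), give
$$\mathbb E\|F-F'\|^2\le\frac{\eta^2(1+\eta)^2}{\log^2(1+R)}\cdot\frac{8N}{\rho}\le\frac{32\eta^2(1+\eta)^2N}{\rho\log^2N}.$$

This last bound covers all three cases. In each case, at least $N$ slots, including the target, are unlabeled in both constructions. These slots are exchangeable, so the target block carries at most a $1/N$ share of $\mathbb E\|F-F'\|^2$. By Jensen's inequality,
$$\mathbb E_{z,x}\|G(x;C+z)-G(x;C)\|^2\le\frac{32\eta^2(1+\eta)^2}{\rho\log^2N}.\tag{5}$$
Together with (4), this bounds $\Gamma^{\rm cf}(C)$.

*Observed gap.* Fix a context $C=\{z_1,\dots,z_{n+1}\}$ and a target $x$. Conditionally on $z_i$ being discarded, $F_{2N}$ has mean $G(x;C-z_i)$. The fates are independent, so the vectors $\mathbb E[F_{2N}\mid\text{fate of }z_i]-G(x;C)$ are orthogonal in $L^2$. Bessel's inequality gives
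$$\rho\sum_i\|G(x;C-z_i)-G(x;C)\|^2\le\mathbb E\|F_{2N}\|^2.$$
Averaged over $x\sim\mu$, the right side is at most $2\eta^2$, by (3) and exchangeability of the unlabeled slots. The data are exchangeable, and $X_{n+2}$ is independent of $C_{n+1}$. Hence
$$\mathbb E\|G(X_{n+2};C_{n+1})-G(X_{n+2};C_n)\|^2\le\frac{2\eta^2}{\rho(n+1)},$$
and (4) bounds $\Gamma_n^{\rm obs}$.

*Loss.* The final mixing costs at most $-\log(1-\rho)$. By convexity, it then suffices to bound the loss of the target block of $F$ before averaging. Take the context $C_n$, and condition on the task, the fates and $U$. Move the target to slot $v+1$ and call its label $y_{v+1}$. The first $v+1$ points are now i.i.d.

Let $\beta^*,F^*$ be the fit that uses all $v+1$ labels. Let $\beta^{-i},F^{-i}$ be the fit that omits label $i$, with the same matrix $A$. The actual fit is $F^{-(v+1)}$. By symmetry, its expected loss at the target is
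$$\frac1{v+1}\sum_{i\le v+1}\mathbb E\,\psi(F_i^{-i},y_i).$$
The objective for $\beta^{-i}$ is $1/\eta$-strongly convex, and its gradient at $\beta^*$ has norm at most $(2\|A_{ii}\|)^{1/2}$. So $\|\beta^{-i}-\beta^*\|\le\eta(2\|A_{ii}\|)^{1/2}$. By (2),
$$\psi(F_i^{-i},y_i)\le\psi(F_i^*,y_i)+2\eta\|A_{ii}\|\le\psi(F_i^*,y_i)+\eta/\sqrt N.$$

We compare $\beta^*$ with two candidates. The candidate $0$ bounds the expected loss by $\log|\mathcal Y|+\eta/\sqrt N$. We use this bound when $n+1\le\rho N$.

For larger $n$, let $\bar f=\mathbb E_{D}[f_D\mid J=0]$. Then $A\succeq K\succeq\bar f\bar f^\top/(4NB^2)$. It follows that $\bar f=A^{1/2}\bar\beta$ for some $\bar\beta$ with $\|\bar\beta\|^2\le4NB^2$. Therefore
$$\sum_{i\le v+1}\psi(F_i^*,y_i)\le\sum_{i\le v+1}\psi(\bar f_i,y_i)+\frac{2NB^2}\eta.$$
Divide by $v+1$ and remove the conditioning. Since $v$ is binomial, $\mathbb E[1/(v+1)]\le1/(\rho(n+1))$. The last term thus contributes at most $2B^2/(\eta\rho^2)=2\rho$.

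Given $J=0$, the multiset $D$ retains each point of $C_n$ independently with probability $p=(1-2\rho)(1-\rho)$. By convexity, the first term contributes at most
$$\sum_{j\le n}\binom njp^j(1-p)^{n-j}L_j(q_0).$$
For fixed $j$, these weights sum over all $n\ge j$ to $1/p$. Averaging over $n<N$ gives
$$L(\hat q)\le\frac{L(q_0)}p+\rho\log|\mathcal Y|+2\rho-\log(1-\rho)+\frac\eta{\sqrt N}.$$
We have $L(q_0)\le\log(|\mathcal Y|/\rho)$. Also, the logarithm is $|\mathcal Y|/\rho$-Lipschitz above the floor $\rho/|\mathcal Y|$, so Definition 2 gives $L(q_0)\le L(q)-\log(1-\rho)+|\mathcal Y|/(\rho N)$. Thus
$$L(\hat q)\le L(q)+O\Big(\rho\log\frac{|\mathcal Y|}\rho+\frac\eta{\sqrt N}+\frac{|\mathcal Y|}{\rho N}\Big).$$
Choosing $\rho$ and then $N_0$ proves the first claim.

*Computation.* Estimate $q^\circ$ by empirical frequencies, and replace the expectation over $D$ by a sample mean. The resulting matrix $\tilde K$ is positive semidefinite with trace at most $1$. Because $q_0$ has a floor, polynomially many samples make $\mathbb E\|\tilde K-K\|$ smaller than any prescribed inverse polynomial.

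Formula (1) gives $\|\tilde A-A\|\le R\|\tilde K-K\|$. By Lemma 2, the fit changes by at most $\eta(1+\eta)\sqrt{2N}R\|\tilde K-K\|$. The minimization has condition number at most $1+\eta$, so gradient descent solves it in polynomial time. Finally, $F$ is bounded by (3), so the mean of polynomially many independent runs approximates $G$. □

**Remark 4** (Role of the Logarithm). *The bound in Lemma 1 does not depend on $R$, so normalizing by $\log(1+R)$ reduces the influence of a new point by that factor. The fit generalizes as long as $R$ is much smaller than $N$. These two facts produce the rate $1/\log^2N$.*

## 7 Tightness of Bounds

We now show that none of the three rates can be improved. The main tool is an identity for the effect on the loss of changing the frequency of some observations.

**Lemma 3** (Loss Under a Change of Task). *Let $P_\theta=P_0+\theta H$ be probability distributions on $\mathcal X\times\mathcal Y$ for $\theta$ in an interval, where $H$ is a signed measure of total mass zero. For data drawn i.i.d. from $P_\theta$, let $L_n(\theta)$ be the loss of $q$ at context size $n$, and put*
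$$u_n(\theta)=-\mathbb E\int\log q(z\mid C_n)\,H(dz),\qquad d_n(\theta)=\mathbb E\int\omega(C_n;z,Z_{n+1})\,H(dz).$$
*Then for $1\le M\le N$,*
$$\frac{d}{d\theta}\sum_{n=0}^{M-1}L_n(\theta)=Mu_{M-1}(\theta)-\sum_{n=0}^{M-2}(n+1)d_n(\theta).$$

*Proof.* Clearly $L_0'=u_0$. For $n\ge1$, put $v_n=-\mathbb E\int\log q(Z_n\mid C_{n-1}+z)\,H(dz)$. Differentiating the product measure and using the symmetry of the context gives $L_n'=u_n+nv_n$.

Expand $\omega(C_{n-1};z,Z_n)$ into its four logarithms. The term $\log q(Z_n\mid C_{n-1})$ integrates to zero against $H$. The others give $d_{n-1}=u_n-u_{n-1}-v_n$. Hence
$$L_n'=(n+1)u_n-nu_{n-1}-nd_{n-1},$$
and the sum telescopes. □

For a consistent model, all the $d_n$ vanish. Making a rare observation more frequent then changes the total loss only through the cost of predicting that observation last. A consistent model that predicts well with the help of rare hints must therefore predict almost as well without them. We construct a process on which this is infeasible.

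**Definition 6** (Pseudorandom Function). *Let $\phi_s:\{0,1\}^\kappa\to\{0,1\}$, with key $s\in\{0,1\}^\kappa$, be computable from its key and input by a circuit of size $\mathrm{poly}(\kappa)$. It is $(T,\delta)$-secure if no oracle circuit of size $T$ distinguishes $\phi_s$, for uniform $s$, from a uniformly random function with advantage greater than $\delta$. A family is exponentially secure if it is $(2^{\alpha\kappa},2^{-\alpha\kappa})$-secure for some $\alpha>0$ and all large $\kappa$.*

**Theorem 2** (Lower Bound). *Let $\delta\le1/32$ be a power of $1/2$, let $1\le w\le\kappa$ be integers, and suppose $200\kappa2^w/\delta^5\le N\le\delta2^\kappa$. There is a data process with binary labels and uniform inputs, samplable in size $\mathrm{poly}(N,\kappa)$, with the following properties.*

1. *A CNP with $d\le32\kappa$ and size $N\,\mathrm{poly}(\kappa)$ has loss at most $3\delta$.*
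2. *If $\phi$ is $(S+\mathrm{poly}(N,\kappa),\delta)$-secure, then every NP $q$ of size $S$ satisfies*
$$L(q)\ge\log2-13\delta-\frac{100\kappa}{w\delta^3}\sqrt{\min\{\Gamma^{\rm unif},\;2^w\Gamma^{\rm cf},\;N\Gamma^{\rm obs}\}}.$$

*Proof.* *The process.* Let $k$ be the smallest power of two with $kw\ge\kappa$, so $k\le2\kappa/w$. Fix a binary linear code of dimension $k$, length $8k$ and distance greater than $2k$. One exists by a union bound, since Hoeffding's inequality shows that a random linear map gives each nonzero message weight at most $2k$ with probability at most $e^{-k}$.

The key $s$ is a uniform $k\times w$ binary matrix, and $\phi_s$ uses its first $\kappa$ bits. Encode each column of $s$, and call the rows of the result $\chi_1(s),\dots,\chi_{8k}(s)\in\{0,1\}^w$. Any $6k$ of these rows determine $s$ by Gaussian elimination.

An input is a uniform tuple
$$x=(t,j,a,\xi)\in[1/\delta]\times[8k]\times\{0,1\}^w\times\{0,1\}^\kappa.$$
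Call it *regular* if $t\ne1$, and *secret* if $t=1$ and $a=\chi_j(s)$. The secret inputs have measure $\sigma=\delta2^{-w}$. A task is a pair $(s,\theta)$, with labels as follows:

- At a regular input, $y=\phi_s(\xi)$.
- At a secret input, $y=1$ with probability $\theta/\sigma$.
- At any other input, $y=0$.

Call a point with $t=1$ and $y=1$ a *hint*. Each observation is a hint with probability $\theta$, and a hint reveals a uniformly chosen row $\chi_j(s)$.

Put $\Lambda=96k/\delta^2$, $\theta_0=\delta/N$ and $\theta_1=\Lambda/N$. The assumption on $N$ gives $\theta_1\le\delta^2\sigma$. Independently of $s$, the prior takes $\theta=\theta_0$ with probability $\delta$, and otherwise takes $\theta$ uniform on $[\theta_0,\theta_1]$. Rounding $\theta$ to polynomially many bits gives the required sampler.

*Step 1: an accurate CNP.* Let the encoder send a hint to $e_j\otimes(1,a)\in\mathbb R^{8k(w+1)}$, where $e_j$ is a standard basis vector, and send every other point to zero. The mean representation shows which rows have been revealed and what they are.

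If at least $6k$ rows are revealed and they agree with some key, the decoder recovers that key. It then gives probability $1-\delta$ to $\phi_s(\xi)$ at regular inputs, and to $0$ elsewhere. In all other cases it predicts uniformly.

Until $6k$ rows are known, each observation reveals a new one with probability at least $\theta/4$. The expected fraction of steps before recovery is therefore at most
$$\min\Big\{1,\frac{24k}{\theta N}\Big\}\le\sqrt{\frac{24k}{\theta N}}.$$
For uniform $\theta$, the right side has mean at most $\sqrt{96k/\Lambda}=\delta$. The atom at $\theta_0$ adds at most $\delta$ to the fraction. So the loss is at most
$$2\delta\log2-\log(1-\delta)+\theta_1\log(1/\delta)\le3\delta.$$

*Step 2: prediction is hard at $\theta_0$.* Fix $n<N$, and condition on the target being regular. When $\theta=0$, the data can be simulated with oracle access to $\phi_s$ alone. With a truly random function in place of $\phi_s$, the circuit for $q$ outputs the correct label with probability at most $\frac12+N2^{-\kappa}\le\frac12+\delta$.

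Three changes each add at most $\delta$ to this probability:

- Restoring $\phi_s$, by security.
- Raising $\theta$ to $\theta_0$, which alters the context with probability at most $n\theta_0$.
- Replacing $q^\circ$ by $q$, since their expected distance given $\theta=\theta_0$ and a regular target is at most $1/(\delta(1-\delta)N)$.

Write $L_n(s,\theta)$ for the loss on a given task. By Jensen's inequality,
$$\mathbb E_sL_n(s,\theta_0)\ge-(1-\delta)\log\big(\tfrac12+4\delta\big)\ge(1-\delta)(\log2-8\delta).\tag{6}$$

*Step 3: bounding the terms of Lemma 3.* Fix $s$. For $y\in\{0,1\}$, let $H^y$ be the law of a uniform secret input with label $y$. One observation has law $P_\theta=P_0+\theta(H^1-H^0)$. For $\theta\le\theta_1$,
$$P_\theta\ge\tfrac\sigma2H^0,\qquad P_\theta\ge\theta(H^0+H^1),\qquad H^0+H^1\le\tfrac2\sigma\pi,\qquad P_\theta\le2\pi.$$
Since $-\log q\ge0$, the first inequality gives $-u_n\le2L_n(s,\theta)/\sigma$. By Cauchy–Schwarz,
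$$d_n^2\le2\,\mathbb E\int\omega(C_n;z,Z_{n+1})^2\,(H^0+H^1)(dz).$$
Apply the other three inequalities, use $\theta\ge\delta/N$, and average over the prior. This gives
$$\mathbb E|d_n|\le\min\Big\{2\sqrt{\Gamma^{\rm unif}},\ \sqrt{8\,\mathbb E\Gamma^{\rm cf}(C_n)/\sigma},\ \sqrt{2N\Gamma_n^{\rm obs}/\delta}\Big\}.\tag{7}$$

*Step 4: comparing tasks.* We may assume $L(q)\le\log2$. Among the last $\lceil\delta N\rceil$ context sizes, there is then one, say $M-1$, with $L_{M-1}(q)\le1/\delta$. It satisfies $M\ge(1-\delta)N$.

For any $\theta\in[\theta_0,\theta_1]$, integrating Lemma 3 gives
$$\sum_{n<M}L_n(s,\theta_0)\le\sum_{n<N}L_n(s,\theta)+\int_{\theta_0}^{\theta_1}\Big(\frac{2N}\sigma L_{M-1}(s,\theta')+\sum_{n\le N-2}(n+1)|d_n(\theta')|\Big)d\theta'.$$
Average over $s$ and uniform $\theta$, and multiply by $(1-\delta)/N$. All terms are nonnegative, and the uniform component has prior weight $1-\delta$. Hence
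$$\frac{1-\delta}N\sum_{n<M}\mathbb E_sL_n(s,\theta_0)\le L(q)+\frac{2\theta_1}\sigma L_{M-1}(q)+\frac\Lambda{N^2}\sum_{n\le N-2}(n+1)\,\mathbb E|d_n|.\tag{8}$$

By (6), the left side is at least $(1-\delta)^3(\log2-8\delta)\ge\log2-11\delta$. The second term on the right is at most $2\delta$. By (7) and Cauchy–Schwarz, the third is at most
$$\Lambda\sqrt{8/\delta}\,\sqrt{\min\{\Gamma^{\rm unif},\,2^w\Gamma^{\rm cf},\,N\Gamma^{\rm obs}\}}.$$
Finally, $\Lambda\le192\kappa/(w\delta^2)$ and $\delta\le1/32$ give $\Lambda\sqrt{8/\delta}\le100\kappa/(w\delta^3)$. □

Taking the key slightly longer than $\log N$ matches Theorem 1.

**Theorem 3** (Tightness). *Suppose exponentially secure pseudorandom functions exist. Let $g_N\to0$, and fix any one of the conditions*
$$\Gamma^{\rm unif}\le g_N,\qquad\Gamma^{\rm cf}\le\frac{g_N}{\log^2N},\qquad\Gamma^{\rm obs}\le\frac{g_N}N.$$
*There is a samplable process with binary labels on which a CNP of polynomial size has loss $o(1)$, while every NP of polynomial size satisfying the condition has loss at least $\log2-o(1)$.*

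*Proof.* Increasing $g_N$ strengthens the claim, so assume $g_N\ge1/\log N$. Take $\kappa=\lceil g_N^{-1/10}\log_2N\rceil$, and take $\delta$ within a factor of two of $g_N^{1/10}$. Use $w=1$ for the counterfactual gap and $w=\lfloor\frac12\log_2N\rfloor$ for the other two.

Since $2^{\alpha\kappa}$ grows faster than any polynomial in $N$, the hypotheses of Theorem 2 hold for every polynomial $S$ and all large $N$. In each case, the last term of its bound is $O(g_N^{-1/10-3/10+1/2})=o(1)$. □

For generic methods, the cryptographic assumption can be dropped. A *black-box repair* assigns to each NP $q$ a new NP, which an algorithm samples to within $1/N$ on every input using polynomially many evaluations of $q$. The algorithm's other computation is unrestricted.

**Corollary 1** (Black-Box Repairs). *Fix a black-box repair, a sequence $g_N\to0$, and one of the three conditions in Theorem 3. There are a process with binary labels and a CNP of loss $o(1)$ such that the repaired NP either violates the condition or has loss at least $\log2-o(1)$.*

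*Proof.* Use the parameters of Theorem 3, and let $(s,\xi)\mapsto\phi_s(\xi)$ be a uniformly random table. Each evaluation of the CNP from Step 1 reads at most one entry of the table.

At $\theta=0$, compare the true experiment with one in which the regular labels come from an independent random function. The two can be coupled to agree until the repair reads an entry with the true key. In the second experiment, that key is independent of everything the repair sees. This event therefore has probability at most $\mathrm{poly}(N)2^{-\kappa}\le\delta$.

It follows that (6) holds for the repaired NP on average over the table. Fix a table for which the sum of (6) over $n<\lceil(1-\delta)N\rceil$ holds. Steps 1, 3 and 4 apply to this table unchanged. □

**Remark 5** (The Conditioning Gap). *The rate $1/\log^2N$ is also optimal for Young's $\Delta$, averaged in the same way as $\Gamma^{\rm cf}$. The repair attains it by (5), since $\Delta\le\frac12\|G(x';C+z)-G(x';C)\|^2$. Conversely, suppose the average of $\Delta$ is at most $g_N/\log^2N$. Mix the model with the uniform distribution to obtain a floor $g_N^{1/4}$. This costs $o(1)$ in loss and does not increase $\Delta$. Remark 3 then gives $\Gamma^{\rm cf}\le2\sqrt{g_N}/\log^2N$, so Theorem 3 applies.*

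We finish by identifying the assumption under which exact consistency has a price. Here functions and adversaries are both circuit families of polynomial size. We use two published results.

- If one-way functions exist, there are pseudorandom functions that are $(T,\delta)$-secure for large $\kappa$ whenever $T$ and $1/\delta$ are polynomial in $\kappa$ (Goldreich et al., 1986; Håstad et al., 1999).
- If they do not exist, then every efficiently computable family $h_N$ can be inverted in distribution (Impagliazzo & Luby, 1989). That is, for each polynomial $p$ there is an efficient randomized map $\mathcal I$ such that, for infinitely many $N$ and uniform $r$, the pair $(h_N(r),\mathcal I(h_N(r)))$ is within $1/p(N)$ of $(h_N(r),r)$ in total variation.

**Theorem 4** (When Consistency Has a Price). *Fix $\alpha\in(0,1]$. The following are equivalent.*

1. *One-way functions exist.*
2. *On some samplable process with binary labels, a CNP of polynomial size has loss $o(1)$, and every NP of polynomial size with $\Gamma^{\rm cf}\le N^{-\alpha}$ has loss at least $\log2-o(1)$.*
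3. *There are a samplable process, an NP $q$ of polynomial size, and $\epsilon>0$ such that every consistent NP of polynomial size has loss at least $L(q)+\epsilon$ for all large $N$.*

*Proof.* For $1\Rightarrow2$, apply Theorem 2 with $\kappa=\lceil N^{\alpha/3}\rceil$, $w=1$, and $\delta$ of order $1/\log N$. The implication $2\Rightarrow3$ is immediate.

For $3\Rightarrow1$, suppose one-way functions do not exist, and take any samplable process. Let $h_N$ map an index $n$ and the sampler's random bits to $(n,C_n,X_{n+1})$, with the context sorted. Pad the range of $n$ to a power of two, and invert $h_N$ with error $N^{-3}$. Rerunning the sampler on the preimage produces a label for $X_{n+1}$. For infinitely many $N$ and every $n<N$, the law of this label is within expected total variation $O(N^{-2})$ of the Bayes predictor.

Now mix the prior, with weight $N^{-2}$, with the task that has uniform labels. Let $q^*$ be the posterior predictive of this mixture. It is strictly positive and consistent. Its expected distance from the Bayes predictor is $O(N^{-2})$, so it has polynomial size for those $N$. Its joint likelihood is at least $1-N^{-2}$ times the true one, so $L(q^*)\le L(q)+o(1)$ for every NP $q$. Using the uniform predictor for the remaining $N$ gives a sequence that contradicts statement 3. □

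## 8 Discussion

Under the weakest standard assumption of cryptography, no efficient and exactly consistent architecture can match ordinary NPs on all data. Inconsistency lets a model use an observation as a computational aid. A hint in our construction adds almost no information, since the other labels already determine the function, but it makes prediction feasible. Lemma 3 shows that a consistent model cannot reserve its accuracy for the tasks in which such aids appear.

The results bear on the questions of Young (2026). Since the lower bound covers every efficient model, neither attention, latent variables nor a consistency penalty in training can improve on the rates of Theorem 1 in general without losing accuracy. There is no conflict with the $O(1/n^2)$ bound for Lipschitz CNPs. Our accurate CNP reads entries of size $1/n$ from its representation, so the Lipschitz constant of its decoder grows with the horizon. Theorem 3 shows that such sensitivity is sometimes necessary.

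It also matters where consistency is measured. The attainable gap is $1/N$ on observed data, but only $1/\log^2N$ on counterfactual labels. A model can therefore look coherent on held-out data and be far less so when a planner asks about an unlikely outcome.

The results have limits. The lower bounds concern a constructed process, and leave room for consistent models on particular priors such as Gaussian processes. Their translation to the KL divergence between two orders requires a probability floor. The repair needs samples from the input distribution, and its constants are too large for direct use.

Two questions seem the most useful to settle next. Which natural priors make consistency costly? And what are the optimal rates for continuous labels, where a single observation can carry many bits?
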